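# Minimal Information for Acyclic Action Models: Exact Bounds for Dataflow Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The SYNTH+ algorithm of Gösgens, Jansen and Geffner (2026) learns STRIPS+ domains whose hidden predicates and hidden action arguments depend on each other acyclically. Cycles have to be broken by showing more objects in the traces, and the number needed can depend on the encoding. We give examples where re-encoding reduces it from two to one, and from $m$ to one. We then determine how far such savings can go for *dataflow domains*, whose actions read addressed cells, apply static functions, and write the results back. We allow every acyclic re-encoding that keeps the objects and symmetries of each instance, whatever its predicates and rank. All bounds are worst-case over instances. If the budget is per action, re-encoding saves nothing: the optimum is a feedback vertex set of the original dependency graph. If the budget is averaged over a trace, the optimum is the depth-reduction ratio of the domain's computation graphs. This ratio is zero exactly when no component of the dependency graph both merges and duplicates values, and it can be arbitrarily close to the per-action optimum.

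## 1 Introduction

The SIFT algorithm learns lifted action models without seeing states, provided that actions show all their arguments (Gösgens, Jansen and Geffner 2025). SYNTH recovers missing arguments, provided that states are shown (Jansen, Gösgens and Geffner 2025). SYNTH+ alternates between the two, inventing predicates from known arguments and recovering arguments from known predicates (Gösgens, Jansen and Geffner 2026). Its completeness theorems cover well-formed, strongly connected domains whose *dependency graph*, with the observed predicates removed, is acyclic.

These theorems say when the traces show enough, but not how much they have to show. The obvious way to treat a cyclic domain is to make explicit a set of arguments that meets every cycle. Yet the graph belongs to an encoding of the domain. Another encoding can split predicates, keep clocks, remember past actions, and show different objects at different times. A lower bound must account for all of these.

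We prove such bounds for dataflow domains, a syntactic class in which the feedback structure can be any directed graph. The measure is *disclosure*: the number of objects that an action shows beyond its original arguments, either as extra arguments or through changes in observed predicates. The bounds range over all acyclic re-encodings that keep the objects and symmetries of each instance.

1. A per-action disclosure budget can be met by a re-encoding if and only if it can be met by making arguments of the original domain explicit (Theorem 6).
2. The optimal average disclosure is the number of nodes per step that must be removed from the domain's computation graphs to bound their depth (Theorem 9).
3. This average is zero if and only if no component has both a *merge* and a *fork* (Theorem 12). For every $m$ and $\varepsilon>0$, there is a domain with one unary action whose per-action optimum is $m$ and whose average optimum is at least $(1-\varepsilon)m$ (Theorem 13).

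The bounds are worst-case over instances, and they concern acyclic models. SYNTH+ builds each predicate and argument from earlier ones, so the models it returns are acyclic regardless of the training data and the number of iterations. Learners that return cyclic models are not covered.

After a preview, related work and background, we define re-encodings and construct the hard instances. The theorems and examples follow.

## 2 Preview

In the sliding-tile puzzle, an action with no explicit arguments has the precondition
$$\mathit{blank}(z_1),\quad \mathit{next}(z_1,z_2),\quad \mathit{on}(z_2,z_3),$$
where *next* is the adjacency relation for its direction. The new position of the blank depends on the old one, and so does the new position of the tile. These are two disjoint cycles. If only the adjacency relations are observed, every action needs two explicit arguments.

One argument is enough after re-encoding. Color the board like a checkerboard, with the blank starting on black, and split both fluent predicates by color. Each direction gets two schemas:

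| Schema | Binding subqueries | Check | Effects |
|---|---|---|---|
| $\mathit{move}_B(t)$ | $\mathit{blank}_B(z_1)$; $\mathit{next}(z_1,z_2)$ | $\mathit{on}_W(z_2,t)$ | $\neg\mathit{blank}_B(z_1)$, $\mathit{blank}_W(z_2)$, $\neg\mathit{on}_W(z_2,t)$, $\mathit{on}_B(z_1,t)$ |
| $\mathit{move}_W(c)$ | $\mathit{blank}_W(z_3)$; $\mathit{on}_B(c,z_4)$ | $\mathit{next}(z_3,c)$ | $\neg\mathit{blank}_W(z_3)$, $\mathit{blank}_B(c)$, $\neg\mathit{on}_B(c,z_4)$, $\mathit{on}_W(z_3,z_4)$ |

The state graph is the same, but the actions now name a tile and a cell in turn. The dependency graph is acyclic, as all its edges point backward in the order
$$\mathit{blank}_B,\ z_1,\ z_2,\ \mathit{blank}_W,\ z_3,\ \mathit{on}_B,\ z_4,\ \mathit{on}_W .$$

The saving can be unbounded. Suppose that every action moves $m$ vehicles on an observed map, each vehicle with its own unary position predicate. There are $m$ disjoint cycles. Add a clock modulo $m$, show the new position of vehicle $i$ at clock value $i$, and split each position predicate by the number of steps since that position was last shown. The result is acyclic and needs one extra argument.

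Now suppose that there are $m$ fleets, and that the action *selects* one vehicle from each fleet to move. Our results show that, on general maps, $m$ extra objects are then necessary in some steps, although the average per step can be made arbitrarily small.

## 3 Related Work

**Learning with missing arguments.** Balyo et al. (2024) and Reiter, Gebler and Geffner (2026) learn from action names alone, but observe the states. The closest work is that of Gösgens, Jansen and Geffner (2026), which gives sufficient conditions for hiding arguments and predicates together. We know of no earlier bound on the required disclosure that holds across encodings.

**Depth reduction.** Removing nodes to destroy the long paths of an acyclic graph goes back to Erdős, Graham and Szemerédi (1975) and Valiant (1977). Schnitger (1983) and Csóka and Grabowski (2020) construct sparse graphs that resist the removal of a small constant fraction. Alwen, Blocki and Pietrzak (2018) handle a fraction close to one with logarithmic degree. Such graphs give storage lower bounds in proofs of space (Dziembowski et al. 2015), which suggested their use here. Lemma 10 is the constant-degree version that we need. It follows the random multi-scale approach of Csóka and Grabowski, with an averaging argument of the kind used by Guruswami, Manokaran and Raghavendra (2008), and we claim no novelty for its method.

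**Symmetry and adversaries.** Our hard instances have one coordinate per closed set, as in Armstrong relations (Armstrong 1974), and hide values behind automorphisms, in the spirit of Cai, Fürer and Immerman (1992). The adversary of Theorem 6 retreats to ever smaller pools, as in cup games (Dietz and Sleator 1987).

## 4 Background

### 4.1 STRIPS+

A schema has explicit arguments and implicit variables $z_1,\dots,z_n$, and contains no constants. Its precondition is a conjunction of literals, divided into binding *subqueries* $Q_1,\dots,Q_n$ and further *checks*. Every literal of $Q_i$ contains $z_i$ and no later implicit variable. A literal may also contain anonymous variables that occur nowhere else. These are existential in positive literals and universal in negative ones, and we do not count them among the variables of the schema.

A ground action is applicable if its precondition is satisfiable. Whenever this happens in a reachable state, the value of $z_i$ must be the only object that satisfies $Q_i$, given the explicit arguments and $z_1,\dots,z_{i-1}$. Effects add and delete atoms over the variables.

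An instance is a finite set of objects with an initial state, which includes the static atoms. Traces start in the initial state. A domain is *well-formed* if every effect changes its atom, and *strongly connected* if the initial state can be reached from every reachable state.

### 4.2 Dependency Graphs

Some predicates are designated as observed. The dependency graph has a vertex for each implicit variable of each schema and for each unobserved predicate. Its edges are:

- $z\to p$ and $z\to z'$, if the predicate $p$ or the variable $z'\ne z$ occurs in the subquery of $z$;
- $p\to z$, if $z$ occurs in an effect on $p$, unless this effect is a *mutex delete* for $z$, namely, it deletes an atom that is the whole subquery of $z$.

Checks create no edges. Both this and the exception for mutex deletes follow the graphs drawn by Gösgens, Jansen and Geffner (2026, Figure 1). Without the exception, a mutex feature would form a cycle by itself. A stricter reading of their definition only adds edges, so our lower bounds hold for it too. Locally observed predicates count as observed, as they do in that work.

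In an acyclic graph, the *height* of a vertex is the number of edges on the longest path that starts there. The *rank* is the largest height.

## 5 Re-encodings and Dataflow Domains

**Definition 1 (Re-encoding).** A *re-encoding* of a domain $D$ is a STRIPS+ domain $E$ with a set of observed predicates. Each schema of $E$ is a *variant* $a'(x,e)$ of a schema $a(x)$ of $D$, with a possibly empty tuple $e$ of extra arguments. Each instance $I$ of $D$ is assigned an instance $I'$ of $E$ over the same objects, such that:

- **(R1)** Every trace of $I'$ projects to a trace of $I$. An action $a(o)$ is applicable after the projection if and only if some variant $a'(o,o')$ is applicable after the trace.
- **(R2)** Every permutation of the objects that preserves the initial state of $I$ also preserves that of $I'$.

Condition (R1) says that the agent has the same choices as before. Condition (R2) holds whenever $I'$ is built from $I$ without regard to object names. It permits new static predicates of any arity, precomputed at any cost. The re-encoding need not keep any predicate or implicit variable of $D$. Keeping the objects is essential, as otherwise one new object could stand for a whole tuple.

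**Definition 2 (Disclosure).** A variant *discloses* its extra arguments and the implicit variables that occur in its effects on observed predicates. Its *disclosure* is the number of these variables.

Observing static or nullary predicates is thus free, and so is the information carried by the name of a variant.

**Definition 3 (Dataflow domain).** The fluent predicates of a *dataflow domain* are binary, and $p(k,z)$ says that the *cell* $(p,k)$ holds $z$. Each schema $a(x)$ has one explicit argument, the *command*, and consists of:

- *accesses* $i=1,\dots,n$, each binding an address $k_i$ by $\mathit{addr}_i(x,k_i)$ and a *read variable* $z_i$ by $p_i(k_i,z_i)$;
- *computed variables* $u$, each bound by $f_u(x,w,u)$, where the *inputs* $w$ are a possibly empty tuple of read variables and earlier computed variables;
- for some accesses $i$, an *overwrite* with a computed variable $u$, given by the check $\neg p_i(k_i,u)$ and the effects $\neg p_i(k_i,z_i)$ and $p_i(k_i,u)$.

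The predicates $\mathit{addr}_i$ and $f_u$ are static and observed, and each occurs once in the domain. An instance is admitted if these predicates are partial functions, the addresses of each command are distinct, each cell holds at most one object, and the state graph is strongly connected.

Fix a dataflow domain $D$ with schemas $\mathcal A$ and cell predicates $\mathcal P$. Let $b\ge1$ bound the number of implicit variables in a schema.

A *link* from $p$ to $p'$ in a schema is a sequence $z_i,u^1,\dots,u^s$ with $s\ge1$, where $p_i=p$, each variable is an input of the next, and $u^s$ is written to a $p'$-cell. Address variables have no outgoing edges, so the cycles of the dependency graph are closed chains of links, traversed backward. A *cut* is a family $(X_a)_{a\in\mathcal A}$ of sets of read and computed variables that meets every cycle. We call $p$ *used* if some read variable of $p$ is an input of a computed variable.

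A *script* is a sequence of steps $(a,\bar k)$, where $\bar k$ lists distinct addresses for the accesses of $a$. Every trace has a script. The *computation graph* of a script has a node $(t,u)$ for each computed variable $u$ of step $t$. A cell *carries* the node last written to it, if any. The predecessors of $(t,u)$ are the nodes of its computed inputs and the nodes carried by the cells of its read inputs just before step $t$.

## 6 What an Acyclic Model Can Name

Fix an acyclic re-encoding $E$ of $D$, with rank $r$ and at most $W\ge 1$ variables per schema. Let
$$L_E=(r+2)\,bW .$$
For every $T$ we build an instance $I_T$ on which $E$ cannot follow a value through more than $L_E$ undisclosed computations. The bound does not depend on $T$.

### 6.1 The Instance

**Nodes.** The addresses are $1,\dots,bT$. A *tagged script* is a nonempty script of length at most $T$ over these addresses, in which each step also has a tag from $\{0,\dots,WT\}$.

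We define an acyclic graph $\Gamma$. Each tagged script $\sigma$ contributes a *control node* $(\sigma,*)$, which has no parents, and a *computed node* $(\sigma,u)$ for each computed variable $u$ of its last step. The parents of $(\sigma,u)$ are $(\sigma,*)$ and its predecessors in the computation graph of $\sigma$. Here $(t,u')$ is identified with $(\sigma_t,u')$, where $\sigma_t$ is the prefix of length $t$.

A set of nodes is *closed* if it contains every computed node whose parents it contains. Let $\mathrm{cl}(S)$ be the least closed superset of $S$. Every node of $\mathrm{cl}(S)\setminus S$ is computed, has all its parents in $\mathrm{cl}(S)$, and has its control node in $S$. Hence
$$|\mathrm{cl}(S)\setminus S|\le b|S|. \tag{1}$$

**Objects.** Let $q=W^2T+2$. For each node $v$, let $O_v$ be a separate copy of the set of maps
$$\{C \text{ closed}: v\notin C\}\to\mathbb Z_q .$$
If $v$ is computed and $C$ is a closed set that misses $v$, fix a parent $\pi(v,C)\notin C$. Given a choice $\omega$ of one object $\omega_{v'}\in O_{v'}$ for each parent $v'$ of $v$, define $F_v(\omega)\in O_v$ by
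$$F_v(\omega)(C)=\omega_{\pi(v,C)}(C).$$

The objects of $I_T$ are the addresses, constants $c_0,\dots,c_{b+1}$, the *values* in $O_v$ for computed nodes $v$, and three kinds of commands. Each command belongs to a step $(a,\bar k)$, and $\mathit{addr}_i$ maps it to the $i$-th address of $\bar k$.

- A *standard command* is an element $x\in O_{(\sigma,*)}$, and belongs to the last step of $\sigma$. For each $u$, and each choice $\omega$ for the parents of $(\sigma,u)$ that picks $x$ at the control node, the atom $f_u(x,w,F_{(\sigma,u)}(\omega))$ is true. The tuple $w$ lists the objects chosen for the inputs of $u$, with $c_0$ for an input whose cell carries no node.
- A command $\mathit{write}(a,\bar k,c_j)$ makes every function of $a$ return $c_j$ on all inputs.
- A command $\mathit{test}(a,\bar k,u,z,o)$ exists for each read input $z$ of $u$ and each value $o$. It makes every function of $a$ return $c_1$, except that $f_u$ is undefined when the input $z$ differs from $o$.

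Initially, the cell of every predicate at every address holds $c_0$.

The instance is strongly connected. Indeed, a cell that does not hold $c_0$ was overwritten by some step $(a,\bar k)$. That step overwrites at most $b$ cells, so one of $c_1,\dots,c_{b+1}$ is held by none of them. Writing this constant and then $c_0$ resets these cells and changes no others.

**Symmetries.** The *node of an object* is $v$ for the elements of $O_v$ and for the tests of a value in $O_v$. Other objects have no node.

For a closed set $C$ and $g\in\mathbb Z_q$, the *shift* $\varphi_{C,g}$ adds $g$ to coordinate $C$ of every element of every $O_v$ with $v\notin C$. It acts on tests through their values, and fixes all other objects. Each $F_v$ copies coordinates, and so commutes with the shifts. Thus shifts preserve the initial state of $I_T$, and by (R2), that of $I'_T$. An object whose node is outside $C$ has $q$ distinct images as $g$ varies, and every other object is fixed.

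### 6.2 Depth

A trace of $I'_T$ is *standard* if it follows a tagged script $\sigma$ and its $t$-th command lies in $O_{(\sigma_t,*)}$. By induction along such a trace, a cell that carries $v$ holds an element of $O_v$, and a cell that carries nothing holds $c_0$. A standard command for a next step is applicable in $D$, since its functions are defined on these contents and their results lie in new nodes. By (R1), a standard trace of length less than $T$ can therefore be extended by any step with any tag.

Fix a standard trace. An object is *named* if it is the value of a variable in some step. At most $WT$ objects are named. A node is *disclosed* if it is the node of the value of a disclosed variable.

A path in $\Gamma$ is *clean* if all its nodes are computed and undisclosed. The *depth* of a node is the largest number of nodes on a clean path that ends there, or $0$ if there is no such path. An object has the depth of its node, or depth $0$ if it has no node.

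We use two facts. First, if $|S|\le W$ and $v\in\mathrm{cl}(S)$, then
$$\mathrm{depth}(v)\le bW+\max_{v'\in S}\mathrm{depth}(v'). \tag{2}$$
To see this, follow a clean path backward from $v$. Until it meets $S$, it stays in $\mathrm{cl}(S)\setminus S$, and (1) applies.

The second fact concerns a literal over a predicate $p$, with objects substituted for its variables.

> **(∗)** Suppose that the literal contains an object $o$, that no $p$-atom containing $o$ has changed so far, and that a shift maps $o$ to an unnamed object. Then the literal and its image under the shift have the same truth value in the current state.

Both literals range only over atoms that have never changed, whatever their anonymous variables denote. So both have their initial truth values, which are equal.

**Lemma 4 (Named objects).** *In a standard trace, explicit arguments have depth $0$, and the value of an implicit variable of height $\ell$ has depth at most $(\ell+1)bW$.*

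*Proof.* Commands have control nodes, and extra arguments are disclosed. For implicit variables, we use induction on the steps and, within a step, on the order of the variables. Let $z$ have height $\ell$ and value $o$. We may assume that $o$ has a node.

Suppose first that an earlier step changed an atom containing $o$ whose predicate $p$ occurs in the subquery of $z$. Then $o$ was the value of a variable $z'$ in an effect on $p$. If $z'$ is explicit or $p$ is observed, $o$ has depth $0$. Otherwise the edge $z\to p$ exists, and there are two cases.

- If $p\to z'$ is an edge, then $z'$ has height less than $\ell$.
- If not, the effect is a mutex delete for $z'$. The edges from $z'$ then lead to $p$ and to the other implicit variables of the deleted atom. These variables precede $z'$, so the atom is not their subquery, and $p$ has an edge to each of them. Hence the height of $z'$ is that of $p$ plus one, which is at most $\ell$.

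In both cases the induction hypothesis for $z'$ gives the bound.

Suppose now that no such atom has changed. Let $S$ be the set of nodes of the values of the other variables in the subquery, and let $C=\mathrm{cl}(S)$. If the node of $o$ is outside $C$, choose $g\neq0$ such that $\varphi_{C,g}(o)$ is unnamed, which is possible as $q-1>WT$. The shift fixes the values of the other variables, and every literal of the subquery contains $z$. By (∗), $\varphi_{C,g}(o)$ is a second solution of the subquery, which is impossible.

So the node of $o$ lies in $C$. The other variables are explicit or have height less than $\ell$, and (2) gives $\mathrm{depth}(o)\le bW+\ell bW$. ∎

The next lemma uses only the fact that $E$ predicts applicability correctly.

**Lemma 5 (Stored values).** *After a standard trace, every node carried by a cell of a used predicate has depth at most $L_E$.*

*Proof.* Let the cell carry $v$ and hold $o\in O_v$. Choose a step $(a,\bar k)$ in which an input $z$ of a computed variable $u$ reads this cell. No cell holds $c_1$, so the command $\mathit{test}(a,\bar k,u,z,o')$ is applicable in $D$ exactly when $o'=o$. By (R1), some variant is applicable with the test for $o$. Let $\theta$ be the assignment to its variables.

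Let $S$ be the set of nodes of those values of $\theta$ that are named in the trace, and let $C=\mathrm{cl}(S)$. If $v\in C$, then (2) and Lemma 4 give $\mathrm{depth}(v)\le bW+(r+1)bW=L_E$.

Suppose that $v\notin C$. Every value of $\theta$ whose node is outside $C$ is unnamed. There are at most $W$ such values, and each is mapped to a named object by at most $WT$ choices of $g$. As $q-1>W^2T$, some $g\ne0$ maps all of them to unnamed objects.

Each literal of the precondition is then either fixed by $\varphi_{C,g}$ or covered by (∗). So the shifted assignment also satisfies the precondition. Its command tests for $\varphi_{C,g}(o)\neq o$, which contradicts (R1). ∎

## 7 Properties

### 7.1 Disclosure per Action

**Theorem 6 (Per-action optimum).** *Let $D$ be a dataflow domain, and let $h_a\ge 0$ be an integer for each schema $a$. The following are equivalent:*

1. *$D$ has an acyclic re-encoding in which every variant of each schema $a$ has disclosure at most $h_a$.*
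2. *$D$ has a cut with $|X_a|\le h_a$ for every $a$.*

*When they hold, the re-encoding can be taken to be well-formed and strongly connected, with only static predicates observed.*

*Proof.* Given a cut, make its variables explicit and turn their subqueries into checks. This removes them from the dependency graph and leaves the state graphs unchanged.

For the converse, let $E$ be as in (1). We may assume that $h_a\le W$. We build a standard trace and extract a cut from what $E$ discloses along it. Set
$$J=|\mathcal A|\big(|\mathcal P|(L_E+1)+1\big),\qquad \gamma=2(b+W)(W+1)2^b,\qquad T=(|\mathcal P|+J)\gamma^J .$$
The trace lies in $I'_T$ and has $J$ phases, which cycle through the schemas of $D$.

**Invariant.** Between phases, each $p\in\mathcal P$ has a number $d_p$ and a *pool* of $n$ cells of $p$. All pool cells have distinct addresses. Each cell in the pool of $p$ has a clean path of $d_p$ nodes that ends at the node it carries; the path is empty if $d_p=0$. All these paths, over all pools, are pairwise disjoint.

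Initially $d_p=0$ and $n=\gamma^J$. Each phase divides $n$ by $\gamma$.

**A phase for schema $a$.** Perform $N=n/(2(b+W))$ steps of $a$. Every access uses a pool cell not yet accessed in this phase. Choose each tag so that no node of the new step has been disclosed earlier. This is possible because there are $WT+1$ tags and at most $WT$ disclosed nodes. Take any applicable variant. The choice of $T$ provides enough addresses and steps for all phases.

At most $h_aN$ nodes are disclosed in the phase. Charge such a node to the pair $(t,w)$ if it is the node of the computed variable $w$ in step $t$ of the phase, or if it lies on the path of the cell read by the variable $w$ in that step. Since the paths are disjoint, each node is charged at most once.

At most $h_aN/(h_a+1)$ steps receive more than $h_a$ charges. So at least $N/(W+1)$ steps have at most $h_a$ charged variables. Among them, at least
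$$\frac{N}{(W+1)2^b}=\frac n\gamma$$
have the same set of charged variables. Call this set $X_a$, and call these steps *good*.

In each pool, at most $bN$ cells were accessed, and at most $WN$ had a node of their path disclosed. At least $n/2$ cells remain, and we keep $n/\gamma$ of them.

Call the phase *successful* if $a$ has a link from some $p$ to some $p'$ that avoids $X_a$ and has $d_p\ge d_{p'}$. In that case, fix one such link. In each good step, the path of the cell read at the start of the link, followed by the computed nodes of the link, is clean. It has at least $d_{p'}+1$ nodes and ends at the node now carried by a $p'$-cell written in that step. These paths are disjoint from each other and from the paths that we kept. Replace the pool of $p'$ by $n/\gamma$ of these written cells, increase $d_{p'}$ by one, and shorten the new paths to their last $d_{p'}$ nodes. The invariant holds again.

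**Extracting the cut.** A predicate $p$ at which a link starts is used, so $d_p\le L_E$ by Lemma 5. A successful phase therefore never raises a number above $L_E+1$, and at most $|\mathcal P|(L_E+1)$ phases succeed.

Hence some full round through the schemas has no successful phase. Take the sets $X_a$ from that round, during which the numbers $d_p$ do not change. Every link from $p$ to $p'$ that avoids these sets has $d_p<d_{p'}$. No closed chain of links can avoid them, so they form a cut. ∎

**Corollary 7.** *For every directed graph $G$, there is a dataflow domain with one schema for which the least possible maximum disclosure of an acyclic re-encoding is the size of a minimum feedback vertex set of $G$.*

*Proof.* Give each vertex $v$ a predicate and one access, overwritten by a variable $u_v$ whose inputs are the $z_{v'}$ with $v'\to v$ in $G$. A set of variables is a cut exactly when the corresponding vertices meet every cycle of $G$. ∎

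In particular, computing the optimum is NP-hard (Karp 1972).

### 7.2 Disclosure on Average

Theorem 6 leaves open whether the expensive steps can be rare. We now let whoever records a trace choose the variants, with the whole trace known in advance.

**Definition 8 (Rate and depth-reduction ratio).** For a nonempty trace $\tau$ of an instance of $D$, let $\mathrm{cost}_E(\tau)$ be the least total disclosure of a trace of $E$ that projects to $\tau$. For a nonempty script $\sigma$, let $\mathrm{del}_L(\sigma)$ be the least number of nodes whose removal from its computation graph leaves no path with more than $L$ nodes. Define
$$\rho(D)=\inf_{E\text{ acyclic}}\ \sup_\tau\frac{\mathrm{cost}_E(\tau)}{|\tau|},\qquad \delta(D)=\inf_L\ \sup_\sigma\frac{\mathrm{del}_L(\sigma)}{|\sigma|},$$
where $\tau$ ranges over the traces of all instances.

**Theorem 9 (Average optimum).** *Every dataflow domain satisfies $\rho(D)=\delta(D)$. The infimum is approached by well-formed, strongly connected re-encodings in which only static predicates are observed.*

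*Proof.* **Lower bound.** Fix $E$ and a script $\sigma$ of length $T$. Rename its addresses into $1,\dots,bT$, tag it arbitrarily, and let $\tau$ execute it in $I_T$ with standard commands. Every trace of $E$ that projects to $\tau$ is standard.

Suppose that such a trace leaves a clean path with more than $L_E+b$ nodes in the computation graph of $\sigma$. Let $t$ be the step of its last node, and drop the nodes of step $t$. More than $L_E$ nodes remain, and the last of them is carried, just before step $t$, by a cell of a used predicate. This contradicts Lemma 5 for the first $t-1$ steps.

Removing the disclosed nodes thus destroys all such paths, and $\mathrm{cost}_E(\tau)\ge\mathrm{del}_{L_E+b}(\sigma)$. It follows that $\rho(D)\ge\delta(D)$.

**Upper bound.** Fix $L$. Replace each cell predicate $p$ by copies $p^0,\dots,p^L$, and put the initial contents in $p^0$.

A variant of $a$ is given by a level $\lambda(z_i)\in\{0,\dots,L\}$ for each read variable, and a set $X$ of computed variables that are made explicit. A variable in $X$ has level $0$. Any other computed variable has level one more than the largest level of its inputs, or level $1$ if it has no inputs. The variant exists if all its levels are at most $L$. Access $i$ uses $p_i^{\lambda(z_i)}$ in its subquery, check and delete effect, and an overwrite with $u$ adds $p_i^{\lambda(u)}(k_i,u)$.

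Each cell then holds its original content at exactly one level, so the re-encoding is well-formed. Taking $X$ to be all computed variables always gives a variant, so (R1) holds. Condition (R2) is immediate.

For acyclicity, give weight $3\ell$ to implicit computed variables of level $\ell$, weight $3\ell+1$ to $p^\ell$, weight $3\ell+2$ to read variables of level $\ell$, and weight $-1$ to addresses. Every edge decreases the weight.

For strong connectedness, suppose that a trace with projection $\tau$ has been executed. Making all computed variables explicit from then on, return to the initial state of $D$, repeat $\tau$, and return again. Every cell ever overwritten is now back at level $0$.

Finally, let $\tau$ have script $\sigma$, and let $R$ be a set of nodes that attains $\mathrm{del}_L(\sigma)$. In each step, let $X$ be the variables whose nodes are in $R$. By induction, the level of a computed variable is the largest number of nodes on a path that avoids $R$ and ends at its node. This is at most $L$, so the required variants exist, and $\mathrm{cost}_E(\tau)\le|R|$. ∎

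To decide when the rate vanishes, we need sparse graphs that resist depth reduction.

**Lemma 10.** *Let $0<\varepsilon<1$ and $\Delta=\lceil 90/\varepsilon^2\rceil$. For every $L\ge1$ there is an acyclic graph with in-degree at most $\Delta$ in which every set containing at least an $\varepsilon$ fraction of the vertices contains a path with more than $L$ vertices.*

*Proof.* Let $\eta=\varepsilon/32$, take an integer $B>1024L/\varepsilon^4$, and let $N=2^B$. The vertices are the binary strings of length $B$, in lexicographic order. Let $\mu_v$ be the distribution that picks $s\in\{0,\dots,B-1\}$ uniformly, and then a uniform string that shares its first $s$ bits with $v$. Each $v$ draws $\Delta$ independent samples from $\mu_v$, and those that precede $v$ become its parents.

Fix a set $S$. For $v\in S$, let $d(v)$ be the number of vertices on a longest path in $S$ that ends at $v$. Let
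$$A_v(j)=\{u\in S: u<v,\ d(u)\ge j\},$$
and call $v\in S$ *lucky* if $\mu_v(A_v(d(v)))>\eta$.

The sets $A_v(j)$ are nested and are determined by the samples of earlier vertices. The samples of $v$ always miss $A_v(d(v))$. So if $v$ is lucky, they miss the smallest of the sets $A_v(j)$ with measure above $\eta$. Given the earlier samples, this has probability at most $e^{-\eta\Delta}$.

Take a union bound over $S$ and over the set of lucky vertices. The probability that some $S$ has at least $\varepsilon N/2$ lucky vertices is at most
$$4^Ne^{-\eta\Delta\varepsilon N/2}\le\big(4e^{-90/64}\big)^N<1 .$$
Fix an outcome in which this does not happen.

Suppose that $|S|\ge\varepsilon N$ and $d\le L$ on $S$. The set $U$ of vertices of $S$ that are not lucky has density $\alpha>\varepsilon/2$. Draw $v$ uniformly and $u$ from $\mu_v$. Let $P$ be the probability that $u,v\in U$, $u<v$ and $d(u)\ge d(v)$. By the definition of $U$,
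$$P\le\alpha\eta<\alpha^2/16 .$$

Given $s$ and the first $s$ bits, $u$ and $v$ are independent and uniform in one block of strings. Let $X_j$ be the density of $\{w\in U:d(w)=j\}$ in this block. Let $X_j+Y_j$ and $X_j-Y_j$ be its densities in the first and second half of the block.

As the bits of a uniform string are revealed, $X_j$ is a martingale with increments $\pm Y_j$. The expected squared increments, summed over all $j$ and all $B$ bits, total at most $1$. Hence $\mathbb E\sum_jY_j^2\le1/B$, and $\mathbb E\sum_j|Y_j|\le\sqrt{L/B}$ by Cauchy–Schwarz.

Counting only the cases with $u$ in the first half and $v$ in the second,
$$P\ \ge\ \tfrac14\,\mathbb E\sum_{i\ge j}(X_i+Y_i)(X_j-Y_j)\ \ge\ \tfrac14\,\mathbb E\Big[\tfrac12\Big(\sum_jX_j\Big)^2-2\sum_j|Y_j|\Big]\ \ge\ \frac{\alpha^2}8-\frac12\sqrt{L/B}.$$
The two bounds on $P$ give $\alpha^2<8\sqrt{L/B}<\varepsilon^2/4$, a contradiction. ∎

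**Definition 11 (Merges and forks).** A *component* is a class of cell predicates that are mutually reachable by links. For accesses $i,j$ of one schema whose predicates lie in the same component, write $i\leadsto j$ if either

- a link starts at $z_i$ and ends at the variable that overwrites access $j$, or
- $i=j$ and this access is not overwritten.

The component has a *merge* if, in some schema, $i\leadsto j$ and $i'\leadsto j$ with $i\ne i'$. It has a *fork* if, in some schema, $i\leadsto j$ and $i\leadsto j'$ with $j\ne j'$.

**Theorem 12 (Vanishing rate).** *A dataflow domain has $\rho(D)=0$ if and only if no component has both a merge and a fork.*

*Proof.* By Theorem 9 it suffices to consider $\delta(D)$.

**No component has both.** Fix a script of length $T$. A *write* is a pair $(t,j)$ such that step $t$ overwrites access $j$. Draw an arc from a write $\beta$ to a write $(t,j)$ if step $t$ has an access $i\leadsto j$ whose cell was last written by $\beta$.

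In a component without merges, every write has at most one incoming arc. In a component without forks, every write has at most one outgoing arc. Indeed, if an arc leaves $\beta$ through access $i$, then $i$ is overwritten, since otherwise $i\leadsto i$ would give a fork. So no later step reads $\beta$, and within this step the target $j$ is unique.

In both cases the arcs form a forest, so the writes have integer labels that increase by one along each arc. Fix $M$, take the rarest residue of the labels modulo $M$, and remove the nodes stored by the writes with that residue. At most $bT/M$ nodes are removed.

A remaining path passes from one step to a later one through a write, and consecutive writes on it are connected by links. Its writes in any one component are therefore consecutive and joined by arcs, so there are fewer than $M$ of them. The path has at most $b(|\mathcal P|M+1)$ nodes. Thus $\delta(D)\le b/M$ for every $M$.

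**Some component $Z$ has both.** A merge involves a link inside $Z$. So any predicate of $Z$ can be reached from any predicate of $Z$, including itself, by a nonempty chain of links.

Call a reserved cell of a predicate in $Z$ a *token*, and keep tokens at distinct addresses. Using fresh addresses for all other accesses, each of the following operations takes a number of steps bounded in terms of $D$:

- *Move:* follow a nonempty chain of links, turning a token into a token of any chosen predicate of $Z$. Its node is new, and descends from the old node if there was one.
- *Join:* move two tokens into place and apply the merge. This gives one token whose node descends from both.
- *Split:* move a token into place and apply the fork. This gives two tokens whose nodes descend from the original one.

Given $L$, take the graph $H$ of Lemma 10 with $\varepsilon=1/2$, and let it have $N$ vertices. Process the vertices in topological order. At $v$, join the tokens of the incoming edges, or take a fresh cell if there are none. Make one move, and then split the result into one token for each outgoing edge. Assign to $v$ all nodes created in these steps.

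As $H$ has at most $360N$ edges, the script has length at most $cN$, where $c$ depends only on $D$. If fewer than $N/2$ nodes are removed, more than $N/2$ vertices of $H$ keep all their nodes. These vertices contain a path with more than $L$ vertices, which yields a surviving path with more than $L$ nodes. Hence $\delta(D)\ge1/(2c)$. ∎

## 8 Examples

**Fleets.** The last domain of Section 2 is the domain of Corollary 7 for a graph with $m$ loops. Its command selects $m$ vehicles, and each new position is a function of the command and the old position. Every acyclic re-encoding has a variant with disclosure at least $m$. The domain has no merges, so its rate is zero.

**Keeping or consuming an operand.** Consider a schema that reads two cells of one predicate, computes $u$ from both, and writes $u$ to the first. If the second cell is left unchanged, there is a merge and a fork, and the rate is positive. If it is overwritten with a variable that has no inputs, the fork disappears and the rate is zero. The per-action optimum is one in both cases.

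**Spreadsheets.** When values are computed from many cells that stay unchanged, averaging saves almost nothing.

**Theorem 13.** *For all $m\ge1$ and $0<\varepsilon<1$, there is a dataflow domain $D$ with one unary schema that becomes acyclic when $m$ variables are made explicit, and for which $\rho(D)\ge(1-\varepsilon)m$. Its per-action optimum is exactly $m$.*

*Proof.* Let $\Delta=\lceil90/\varepsilon^2\rceil$. For each $j=1,\dots,m$, the schema has $\Delta+1$ accesses to a predicate $p_j$. It computes $u_j$ from the first $\Delta$ and writes $u_j$ to the last. The variables $u_j$ form a cut, and there are $m$ disjoint cycles. By Theorem 6, the per-action optimum is $m$.

Given $L$, take the graph $H$ of Lemma 10, with $N$ vertices. Use one step for each vertex $v$, in topological order. For each $j$, the step reads the addresses $(j,v')$ for the parents $v'$ of $v$, padded with addresses that are never written, and writes to the address $(j,v)$.

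The computation graph consists of $m$ disjoint copies of $H$. Removing fewer than $(1-\varepsilon)mN$ nodes leaves more than $\varepsilon N$ nodes in some copy, and hence a path with more than $L$ nodes. Thus $\delta(D)\ge(1-\varepsilon)m$, and Theorem 9 applies. ∎

## 9 Conclusions

Re-encoding can reduce the information that the acyclicity condition of SYNTH+ demands, as the sliding-tile puzzle shows. For dataflow domains, we have determined the limit over all acyclic re-encodings that keep objects and symmetries. Per action, breaking the cycles of the original dependency graph is already optimal. On average, the optimum is the depth-reduction ratio. It vanishes unless some component both merges and duplicates values, and it can be almost as large as the per-action optimum. For these domains, doing better on all instances requires cyclic models, new objects, or encodings that break symmetries.

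The hard instances are very large and depend on the re-encoding, so the bounds leave room for savings on restricted families such as grids. It also remains open how much can be saved when (R2) is dropped, for example by giving the model a numbering of the objects.
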